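# ShuffleFLow: Near-Optimal Model Migration on Every Edge Network via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated Learning (FL) can run without a server if a single model migrates between edge base stations, as in EdgeFLow. With non-IID data, a fixed tour is short but converges slowly, while a reshuffled order converges quickly but crosses the network in every round. This paper asks how far the model must travel to be shuffled. We propose ShuffleFLow, which picks the next station by optimal transport from the visited stations to the unvisited ones. Its order is exactly the shortest min-wise independent one, and it keeps the non-convex guarantee of random reshuffling. We also prove a lower bound for all routes, including those chosen with full knowledge of the data. At high accuracy, the bounds agree within $O(\sqrt{\log M})$ on every network of $M$ stations, and within a constant on every tree. On the planar grid, a second construction is optimal up to a constant and costs $\Theta(\sqrt M)$ times less than either a fixed tour or random reshuffling.

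## I. Introduction

Federated Learning (FL) trains a shared model on data that remain with the clients [1]. In edge networks, much of its traffic arises from carrying parameters between base stations and a distant cloud. EdgeFLow, proposed by Shi *et al.* [2], removes the cloud. One cluster of clients trains at a time, and its base station hands the model to the next cluster, chosen either cyclically or at random. Fed-CHS [3] and Tram-FL [4] use related designs.

The choice of the next cluster affects both learning and traffic, but the two effects have been studied separately. The non-convex bounds of [2] and [3] contain a heterogeneity term that does not vanish. Topology enters [2] through the load per round, which is compared on breadth-oriented and depth-oriented networks. Neither analysis determines the total traffic needed to reach a given accuracy.

Two lines of research bear on this issue. The first studies the order of visits without a network. Random reshuffling has better guarantees than a fixed order [5], [6], because convergence is controlled by partial sums of gradient deviations [7], [8]. Lower bounds for arbitrary permutations appear in [9]. These works charge nothing for distance. The second line keeps the model on the links of a graph. It gives mixing-time bounds for Markov chains [10] and asymptotic variance reductions for self-repellent walks [11], but it does not identify the best route.

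We therefore ask *how far a model must travel on a given network to obtain the benefit of shuffling*. The key observation is that the analysis of reshuffling needs each visited **set** to be random. It does not need consecutive stations to be far apart. This leads to three contributions:

- We find the shortest min-wise independent order on every network. Its length is at most $25\Lambda\sqrt{\ln M}$, where $\Lambda$ is the value of a linear program over cuts.
- We prove that every route, with arbitrary learning rates up to $1/L$, pays a cost proportional to $\Lambda$. The data-independent route of ShuffleFLow is thus nearly optimal on each individual network.
- We determine the optimal cost up to constants on all trees, on planar and cubic grids, and on hypercubes.

Section II gives the model and the algorithm. Section III proves the general bounds, Section IV evaluates them on specific topologies, and Section V concludes.

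## II. System Model

This section defines the cost of a route and then describes ShuffleFLow.

### A. Problem Setup

The network is a connected graph on a set $V$ of $M\ge2$ base stations. Sending the model over link $e$ costs $\ell_e>0$, and $\operatorname{dist}$ is the resulting shortest-path metric. Unit costs count hops. Routers without clients can be eliminated by joining each pair of stations with a link whose cost is their distance.

Station $m$ serves a cluster $\mathcal N_m$ of $N_0$ clients with objectives $f_n$. Put
$$F_m=\frac1{N_0}\sum_{n\in\mathcal N_m}f_n,\qquad F=\frac1M\sum_{m\in V}F_m .$$
Training follows EdgeFLow. In round $t$, each client of station $m(t)$ starts from $\theta^t_{n,0}=\theta^t$ and takes $K$ stochastic gradient steps. The station then averages the results:
$$\theta^t_{n,k+1}=\theta^t_{n,k}-\eta\tilde g^t_{n,k},\qquad \theta^{t+1}=\frac1{N_0}\sum_{n\in\mathcal N_{m(t)}}\theta^t_{n,K}. \tag{1}$$
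The *cost* of the route is $\sum_t\operatorname{dist}(m(t),m(t+1))$, so stations may relay the model without training it. We seek the least cost of achieving
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\epsilon^2. \tag{2}$$

Let $\partial S$ be the set of links leaving $S\subset V$. The topology will enter through
$$\Lambda=\min\Big\{\sum_e\ell_ec_e:\ c\ge0,\ \ \sum_{e\in\partial S}c_e\ge\sqrt{|S|}\ \text{ whenever }1\le|S|\le \tfrac M2\Big\}. \tag{3}$$

### B. ShuffleFLow Framework

An *epoch* visits all stations in some order $(m_1,\dots,m_M)$. The *length* of the order is $\sum_{j<M}\operatorname{dist}(m_j,m_{j+1})$, and its prefixes are $S_j=\{m_1,\dots,m_j\}$.

We call a random order *min-wise independent* if, for each $0\le j<M$, the pair $(S_j,m_{j+1})$ is uniform on $\{(S,m):|S|=j,\ m\notin S\}$. This is an equivalent form of the notion of Broder *et al.* [12], [13]. A uniformly random permutation is one example.

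For a zero-sum vector $\xi\in\mathbb R^V$, let $\|\xi\|_*$ be the least cost $\sum_e\ell_e|\varphi_e|$ of a flow $\varphi$ with divergence $\xi$. Let $\mathrm U_S$ be the uniform distribution on $S$. By flow decomposition,
$$W(S)=\|\mathrm U_S-\mathrm U_{V\setminus S}\|_*$$
is the least expected distance under a coupling of $\mathrm U_S$ and $\mathrm U_{V\setminus S}$. Fix an optimal coupling $P_S$ for each $S$, and define
$$\mathcal W=\sum_{j=1}^{M-1}\binom Mj^{-1}\sum_{|S|=j}W(S).$$

**Algorithm 1: ShuffleFLow (one epoch)**

1. **Initialization.** Send the model to a uniformly random station $m$, and set $S=\{m\}$.
2. **Training.** Run round (1) at $m$. If $S=V$, end the epoch.
3. **Migration.** Draw $m'\notin S$ with probability $|S|\,P_S(m,m')$ and send the model there. Add $m'$ to $S$, set $m=m'$, and return to step 2.

Each round solves one transportation problem on $M$ points. The route does not depend on the data, so it can be computed in advance from a shared seed.

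## III. Theoretical Analysis

We first bound the length of an epoch, then the number of epochs, and finally the cost of every competing route. The following assumptions hold at all $\theta$.

**Assumption 1 (Smoothness).** Each $\nabla f_n$ is $L$-Lipschitz, and $F(\theta^0)-\inf F\le\Delta$.

**Assumption 2 (Stochastic Gradients).** Given the past and the route, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** Between clusters, and within each cluster $m$,
$$\frac1M\sum_{m}\|\nabla F_m-\nabla F\|^2\le\lambda^2,\qquad \frac1{N_0}\sum_{n\in\mathcal N_m}\|\nabla f_n-\nabla F_m\|^2\le\zeta^2 .$$

All statements about the cost of (2) refer to the high-accuracy regime
$$\epsilon\le c_0\min\{\lambda/\sqrt M,\ \sqrt{L\Delta}\},\qquad \zeta^2\le M\lambda^2, \tag{4}$$
where $c_0\le1$ is a small absolute constant. In this regime, the known guarantees for reshuffling [5], [6] require a number of epochs of order
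$$Q=\frac{L\Delta\lambda}{\sqrt M\,\epsilon^3}.$$

### A. Length of an Epoch

**Theorem 1.** *The order drawn by Algorithm 1 is min-wise independent and has expected length $\mathcal W$. No min-wise independent order is shorter in expectation. Moreover,*
$$\mathcal W\le25\,\Lambda\sqrt{\ln M}.$$

The last claim needs two lemmas. Let $c$ attain (3). For $e=\{u,v\}$ put $\chi_e=\mathbf 1_u-\mathbf 1_v$, and let $\mathcal L=\sum_e(c_e/\ell_e)\chi_e\chi_e^\top$. Every cut has positive weight, so this Laplacian has eigenvalues $0=\omega_1<\omega_2\le\dots\le\omega_M$. The first lemma adapts Nash's heat-kernel method [14] so that no degree bound is needed.

**Lemma 1.** *For every $j\ge2$, $\omega_j\ge j/(25\Lambda)$.*

*Proof.* If $f\ge0$ is supported on at most $M/2$ stations, then Minkowski's inequality and (3) give
$$\|f\|\le\int_0^\infty\sqrt{|\{f>s\}|}\,ds\le\sum_ec_e|\chi_e^\top f|. \tag{5}$$
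For any matrix $X$ with $M$ rows, Cauchy–Schwarz gives
$$\sum_ec_e\|\chi_e^\top X\|\le\sqrt{\Lambda\operatorname{tr}(X^\top\mathcal LX)}. \tag{6}$$

Let $f$ be a unit eigenvector for $\omega_2$, with median $a$. Applying (5) to the positive and negative parts of $f-a$ yields
$$1\le\|f-a\|\le\sum_ec_e|\chi_e^\top f|\le\sqrt{\Lambda\omega_2}.$$
This settles $j\le25$.

For larger $j$, put $H=\exp(-t\mathcal L)$ and $Z(t)=\operatorname{tr}H^2$. The matrix $H$ is symmetric, and its columns $H_x$ are probability vectors. Hence $k_x=(H_x-2/M)_+$ has total mass at most $1$ and support of size at most $M/2$. By Cauchy–Schwarz and the inequality $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$,
$$\|k_x^{3/2}\|\ge\|k_x\|^2\ge\|H_x\|^2-4/M .$$
For a link $e=\{u,v\}$, the mean value theorem gives
$$\sum_x|\chi_e^\top k_x^{3/2}|\le\frac32\sum_x\sqrt{H_{ux}+H_{vx}}\;|H_{ux}-H_{vx}|\le\frac3{\sqrt2}\|\chi_e^\top H\| .$$
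Apply (5) to each $k_x^{3/2}$, sum over $x$, and use (6). Since $Z'=-2\operatorname{tr}(H\mathcal LH)$, we obtain
$$Z-4\le\tfrac32\sqrt{-\Lambda Z'} .$$
While $Z>4$, the derivative of $1/(Z-4)$ is therefore at least $4/(9\Lambda)$. As $Z$ is decreasing, $Z(t)\le4+9\Lambda/(4t)$ for all $t>0$.

Taking $t=1/(2\omega_j)$ gives $j/\mathrm e\le4+\frac92\Lambda\omega_j$. For $j\ge22$ we have $4\le j/(2\mathrm e)$, so $\omega_j\ge j/(9\mathrm e\Lambda)\ge j/(25\Lambda)$. ∎

The second lemma bounds transport by an electrical flow, as in the analytic approach to random matching [15].

**Lemma 2.** *If a random zero-sum vector satisfies $\mathbb E\,\xi\xi^\top\preceq a^2I$, then $\mathbb E\|\xi\|_*\le5a\Lambda\sqrt{\ln M}$.*

*Proof.* The flow $\varphi_e=(c_e/\ell_e)\chi_e^\top\mathcal L^+\xi$ has divergence $\xi$. By (6),
$$\mathbb E\|\xi\|_*\le a\sum_ec_e\|\chi_e^\top\mathcal L^+\|\le a\sqrt{\Big(\sum_e\ell_ec_e\Big)\operatorname{tr}\mathcal L^+}. \tag{7}$$
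Lemma 1 gives $\operatorname{tr}\mathcal L^+\le25\Lambda\ln M$. ∎

*Proof of Theorem 1.* Suppose that $(S_{j-1},m_j)$ is uniform. Then $S_j$ is a uniform $j$-set, and $m_j$ has law $\mathrm U_S$ given $S_j=S$. Under Algorithm 1, the pair $(m_j,m_{j+1})$ therefore has conditional law $P_S$. Its second marginal is $\mathrm U_{V\setminus S}$, so $(S_j,m_{j+1})$ is uniform. By induction the order is min-wise independent, and its expected length is $\mathcal W$.

For any min-wise independent order, the law of $(m_j,m_{j+1})$ given $S_j=S$ has these same two marginals. That step thus costs at least $W(S)$ on average, which proves optimality.

Finally, let $\Pi=I-\mathbf 1\mathbf 1^\top/M$. A uniform $j$-set $S$ satisfies
$$\operatorname{Cov}(\mathbf 1_S)=\frac{j(M-j)}{M(M-1)}\Pi,\qquad \mathrm U_S-\mathrm U_{V\setminus S}=\frac{M}{j(M-j)}\Big(\mathbf 1_S-\frac jM\mathbf 1\Big). \tag{8}$$
So Lemma 2 applies to $\mathrm U_S-\mathrm U_{V\setminus S}$ with $a_j=\sqrt{2/(j(M-j))}$. By convexity,
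$$\sum_{j=1}^{M-1}a_j\le\sqrt2\int_0^M\frac{dx}{\sqrt{x(M-x)}}=\sqrt2\,\pi<5. \tag{9}$$
The bound on $\mathcal W$ follows. ∎

### B. Number of Epochs

For $\kappa\ge1$, call a random order *$\kappa$-balanced* if all vectors $g_m$ with $\sum_mg_m=0$ satisfy
$$\frac1M\sum_{j=0}^{M-1}\mathbb E\Big\|\sum_{m\in S_j}g_m\Big\|^2\le\kappa\sum_m\|g_m\|^2 .$$
By (8), min-wise independent orders are $1$-balanced. Every order is $M$-balanced. The next proof follows the partial-sum analysis of [5]–[7], and is included to cover clusters and balanced orders.

**Theorem 2.** *Let Assumptions 1–3 hold, and draw a $\kappa$-balanced order independently in each epoch. If $LMK\eta\le1/10$ and $M$ divides $T$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{20\Delta}{K\eta T}+500\,\mathcal E, \tag{10}$$
*where*
$$\mathcal E=L^2K^2\eta^2\Big(\kappa M\lambda^2+\zeta^2+\frac{\sigma^2}K\Big)+\frac{L\eta\sigma^2}{N_0}.$$
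*In regime (4), suitable $K$ and $\eta$ achieve (2) in $O(\sqrt\kappa\,Q)$ epochs. In particular, ShuffleFLow achieves (2) at expected cost $O(\mathcal WQ)=O(\Lambda Q\sqrt{\ln M})$.*

*Proof.* Put $\gamma=K\eta$ and $h=M\gamma$, so that $Lh\le1/10$ and $L\gamma\le1/20$.

Consider a round at station $m$ that starts from $\theta$. For a client $n$, the quantity $q=\max_k\mathbb E\|\theta_{n,k}-\theta\|^2$ satisfies
$$q\le3\gamma^2\big(\|\nabla f_n(\theta)\|^2+L^2q+\sigma^2/K\big).$$
Hence $q\le4\gamma^2(\|\nabla f_n(\theta)\|^2+\sigma^2/K)$. The round therefore outputs $\theta-\gamma(\nabla F_m(\theta)+b+\nu)$, where the drift $b$ and the centered noise $\nu$ satisfy
$$\mathbb E\|b\|^2\le4L^2\gamma^2\Big(\|\nabla F_m(\theta)\|^2+\zeta^2+\frac{\sigma^2}K\Big),\qquad\mathbb E\|\nu\|^2\le\frac{\sigma^2}{KN_0}. \tag{11}$$

Now condition on the first iterate $x$ of an epoch, and number its rounds $j=0,\dots,M-1$. Define $d_j=\nabla F_{m(j)}(\theta^j)-\nabla F_{m(j)}(x)+b_j$ and
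$$A=\|\nabla F(x)\|^2,\qquad B=\frac1M\sum_j\mathbb E\|d_j\|^2,\qquad R=\frac{L^2}M\sum_j\mathbb E\|\theta^j-x\|^2 .$$
Each station occurs once, so (11) gives
$$B\le2R+8L^2\gamma^2\big(2A+2\lambda^2+2R+\zeta^2+\sigma^2/K\big)\le3R+0.04A+16\mathcal E .$$
With $g_m=\nabla F_m(x)-\nabla F(x)$, we have
$$\theta^j-x=-\gamma\sum_{i<j}\big(\nabla F(x)+g_{m(i)}+d_i+\nu_i\big).$$
Balance and the orthogonality of the $\nu_i$ then give
$$R\le4L^2\big(h^2A+\gamma^2\kappa M\lambda^2+h^2B+h\eta\sigma^2/N_0\big)\le0.04(A+B)+4\mathcal E .$$
Together, these imply $B\le A/5+32\mathcal E$ and $R\le A+6\mathcal E$.

Over a full epoch the $g_m$ cancel. By smoothness,
$$\mathbb EF(\theta^M)-F(x)\le-\frac h2A+\frac h2B+\frac{3Lh^2}2\Big(A+B+\frac{\sigma^2}{MKN_0}\Big)\le-\frac h5A+23h\mathcal E .$$
Summing over epochs bounds the average of $\mathbb EA$ by $5\Delta/(\gamma T)+115\mathcal E$. Within an epoch, the average of $\mathbb E\|\nabla F(\theta^j)\|^2$ is at most $2A+2R\le4A+12\mathcal E$. This proves (10).

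In regime (4), take $\gamma=\epsilon/(100L\lambda\sqrt{\kappa M})$ and $K\ge10\sigma^2/\epsilon^2$. Then $Lh\le1/10$ and $\mathcal E\le\epsilon^2/1000$, so $\lceil4000\sqrt\kappa\,Q\rceil$ epochs suffice. The jump between epochs costs at most the diameter, which is at most the length of any order. Theorem 1 now gives the cost. ∎

### C. A Lower Bound for All Routes

A general route may revisit stations, stay at one for a long time, or react to the gradients. The following bound covers all such routes.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. For every network and all parameters in regime (4), some instance with exact gradients satisfies Assumptions 1–3 and forces every run of (1) to pay at least $c_1\Lambda Q$ before any iterate has $\|\nabla F\|\le2\epsilon$. The route, the numbers of local steps, and the learning rate in $(0,1/L]$ of each step may all depend on the instance.*

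By Markov's inequality, achieving (2) then has expected cost at least $\frac34c_1\Lambda Q$.

*Proof.* We build an instance in which a vector $z$ records the imbalance of the route across cuts. A separate coordinate $u$ must pass a series of barriers, which are open only while $z$ is small. We work in normalized units and rescale at the end.

Fix a smooth nondecreasing function $\phi$ with $\phi=0$ on $(-\infty,1]$ and $\phi=1$ on $[2,\infty)$. Fix a smooth $2$-periodic function $w\ge0$ with $w'=7$ on $[0,1]$. For an integer $J\ge1$, let $\psi'(u)=-\min\{1,(2J+1-u)_+\}$ and
$$\Phi(z,u)=\sqrt{1+\|z\|^2}+\phi(\|z\|)\,w(u)+\psi(u).$$
There is a constant $C\ge4$, independent of $J$ and of the dimension, such that $\nabla\Phi$ is $C$-Lipschitz, $\|\nabla\Phi\|\le C/4$, and
$$\nabla_z\Phi=\rho z\quad\text{with}\quad(1+\|z\|^2)^{-1/2}\le\rho(z,u)\le C .$$
Also $\Phi(0)-\inf\Phi\le3J$. Moreover,
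$$\|\nabla\Phi(z,u)\|>1/2\qquad\text{whenever }u\le2J. \tag{12}$$
Indeed, $\partial_u\Phi=-1$ if $\|z\|\le1$, and $\|\nabla_z\Phi\|\ge1/\sqrt2$ otherwise.

Duality in (3) gives weights $y_S\ge0$, for $1\le|S|\le M/2$, with
$$\sum_{S:\,e\in\partial S}y_S\le\ell_e\quad\text{for all }e,\qquad\sum_Sy_S\sqrt{|S|}=\Lambda .$$
Keep only the sets with $y_S>0$. Put $p_S=|S|/M$ and $q_S=y_S\sqrt{|S|}/\Lambda$, so that $\sum_Sq_S=1$.

Let $z$ consist of a block $z'\in\mathbb R^V$ and one coordinate $z_S$ for each set. For $\mu\ge8C\sqrt M$, define $g_m$ by its components
$$g'_m=\mu\sqrt{\tfrac M{M-1}}\Big(\mathbf 1_m-\frac{\mathbf 1}M\Big),\qquad g_{m,S}=\mu\sqrt{q_S/p_S}\,\big(\mathbf 1_S(m)-p_S\big).$$
Then $\sum_mg_m=0$, $\|g'_m\|=\mu$, and $\frac1M\sum_m\|g_m\|^2\le2\mu^2$.

Give every client of station $m$ the objective $\Phi_m=\Phi-\langle g_m,z\rangle$, and start at the origin. A run is now a sequence of steps
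$$z\leftarrow(1-\eta\rho)z+\eta g_m,\qquad u\leftarrow u-\eta\,\partial_u\Phi,\qquad0<\eta\le1/C .$$
Stop it when $u$ first exceeds $2J$. Call a step *near* if it starts with $\|z\|<2$, and *far* otherwise. Call it *useful* if it is near and $\eta\le16/\mu$. The *weight* of a set of steps is the sum of their learning rates.

**Lemma 3.** *The useful steps have weight at least $J/2$.*

To see this, fix $0\le i<J$. Take the first iterate with $u>2i+1$ and the last earlier iterate with $u\le2i$. The steps that start strictly between these iterates form a block, and all of them start with $u\in(2i,2i+1]$. No step moves $u$ by more than $1/4$, so the block raises $u$ by at least $3/4$. Since $-\partial_u\Phi=1-7\phi(\|z\|)$ in this range, the block satisfies
$$\sum_{\text{near}}\eta-6\sum_{\text{far}}\eta\ge\frac34. \tag{13}$$

Every step moves $z'$ by a distance between $\eta\mu/2$ and $3\eta\mu/2$. After a near step with $\eta>16/\mu$, the vector $z'$ must travel at least $\eta\mu/2-4\ge\eta\mu/4$ before the next near step. The far steps in between thus have weight at least $\eta/6$, and they cancel that step in (13). The last near step of the block contributes at most $1/4$. So the useful steps of the block have weight at least $1/2$. The $J$ blocks are disjoint, which proves Lemma 3.

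**Lemma 4.** *Let $N_S$ count the switches of the active station between $S$ and $V\setminus S$. Let $\tau_S$ be the weight of the useful steps that start with $|z_S|\le4\sqrt{q_S}$. Then $\tau_S\le32(N_S+1)/(\mu\sqrt{p_S})$.*

Put $r=4\sqrt{q_S}$ and $v=\mu\sqrt{q_Sp_S}$, so that $Cr\le v/2$. Between switches, $g_{m,S}$ has a constant sign, say positive, and is at least $v$ in size. A step from $z_S\le r$ then raises $z_S$ by at least $\eta v/2$. A step from $z_S>r$ ends above $r$, because $1-\eta\rho\ge0$.

Hence, in each of the $N_S+1$ stretches without a switch, the steps that start in $[-r,r]$ are consecutive. All but the last have total weight at most $4r/v=16/(\mu\sqrt{p_S})$. The last contributes at most $16/\mu$ if it is useful. This proves Lemma 4.

We now combine the lemmas. At the start of a near step, the sets with $|z_S|>4\sqrt{q_S}$ have total $q$-mass at most $\|z\|^2/16\le1/4$. Therefore
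$$\frac{3J}8\le\sum_Sq_S\tau_S\le\frac{32\sqrt M}{\mu\Lambda}\sum_Sy_S(N_S+1).$$
The dual constraints show that $\sum_Sy_SN_S$ is at most the cost of the route. Also $\sum_Sy_S\le\Lambda$. By (12), reaching $\|\nabla\Phi\|\le1/2$ thus costs at least
$$\Lambda\Big(\frac{3\mu J}{256\sqrt M}-1\Big). \tag{14}$$

To rescale, set, for $n\in\mathcal N_m$,
$$f_n(\theta)=\frac{16C\epsilon^2}L\,\Phi_m\Big(\frac{L\theta}{4C\epsilon}\Big),\qquad\mu=\frac\lambda{6\epsilon},\qquad J=\Big\lfloor\frac{L\Delta}{48C\epsilon^2}\Big\rfloor .$$
Gradients are multiplied by $4\epsilon$, and Assumptions 1–3 hold. Learning rates up to $1/L$ correspond to normalized rates up to $1/C$. For small $c_0$, regime (4) gives $\mu\ge8C\sqrt M$ and $J\ge1$. It also gives $\mu J/\sqrt M\ge Q/(576C)$ and $Q\ge c_0^{-3}$, so (14) is at least $c_1\Lambda Q$. ∎

**Remark 1.** Theorems 2 and 3 place the optimal worst-case cost on every network between $\Omega(\Lambda Q)$ and $O(\Lambda Q\sqrt{\ln M})$. Knowledge of the data, repeated visits and varying learning rates can together save at most a factor $O(\sqrt{\ln M})$ over ShuffleFLow.

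With unit costs, the singleton constraints in (3) give $\Lambda\ge M/2$. Applied to the complete graph, Theorem 3 then shows that $\Omega(MQ)$ rounds are always necessary. ShuffleFLow uses $O(MQ)$ rounds, so its client-to-station traffic is also optimal in order.

## IV. Results on Network Topologies

This section removes the logarithmic gap for common topologies and compares the routes. All comparisons are proved, and no simulations are used.

### A. Basic Topologies

Two families can be read off from the proof of Theorem 1.

- **Trees.** Let $M_e$ be the number of stations on the smaller side of link $e$. Then (3) forces $c_e\ge\sqrt{M_e}$. The flow across $e$ is the sum of $\xi$ over that side, so its mean absolute value is at most $a\sqrt{M_e}$ in the setting of Lemma 2. By (9), $\mathcal W\le5\sum_e\ell_e\sqrt{M_e}\le5\Lambda$. The optimal cost, attained by ShuffleFLow, is therefore
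$$\Theta\Big(Q\sum_e\ell_e\sqrt{M_e}\Big).$$

- **Cubic grids and hypercubes.** Take unit costs. Inequality (7) also holds with $c\equiv1$ and the ordinary Laplacian $\mathcal L_0$. A graph with link set $E$ thus has $\mathcal W\le5\sqrt{|E|\operatorname{tr}\mathcal L_0^+}$. On the cubic grid of side $s$, the eigenvalue indexed by $k\in\{0,\dots,s-1\}^3$ is at least $4\|k\|^2/s^2$, so the trace is $O(M)$. On the $d$-cube, the eigenvalue $2k$ has multiplicity $\binom dk$, so the trace is $O(M/d)$. In both cases $\mathcal W=O(M)$, and the optimal cost is $\Theta(MQ)$.

### B. Planar Grids

The planar grid is the natural model of a cellular deployment. It shows that the logarithm in Theorem 1 is necessary, and that a weaker kind of shuffle can avoid it.

**Theorem 4.** *On the $s\times s$ grid with unit costs and $M=s^2$:*

*(a) $\Lambda=\Theta(M)$ and $\mathcal W=\Theta(M\sqrt{\ln M})$.*

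*(b) There is an $O(1)$-balanced order of length at most $20M$. Hence the optimal cost of (2) is $\Theta(MQ)$.*

*Proof of (a).* Every set with $|S|\le M/2$ has $|\partial S|\ge\min\{2\sqrt{|S|},s\}$ [16]. So $c\equiv1$ is feasible in (3), and $M/2\le\Lambda\le2M$. Theorem 1 gives the upper bound on $\mathcal W$.

For the lower bound we use the Ajtai–Komlós–Tusnády theorem [17]. It gives $c_2>0$ such that the empirical measure of $j\ge2$ independent uniform points in the unit square has expected transport distance at least $c_2\sqrt{(\ln j)/j}$ from the uniform measure. Round both measures to the grid. The count vector $X$ of $j$ stations drawn with replacement then satisfies
$$\mathbb E\|X-(j/M)\mathbf 1\|_*\ge c_2\sqrt{Mj\ln j}-2j .$$

Complete the support of $X$ at random to a $j$-set $S$, which is uniform by symmetry. The vector $\xi=X-\mathbf 1_S$ is exchangeable and has sum zero. Its squared norm is $\sum_mX_m(X_m-1)$, with mean $j(j-1)/M$. Thus $\mathbb E\,\xi\xi^\top\preceq(j/M)^2I$, and Lemma 2 gives $\mathbb E\|\xi\|_*\le10j\sqrt{\ln M}$. By (8),
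$$\mathbb E\,W(S)\ge c_2\sqrt{(M/j)\ln j}-2-10\sqrt{\ln M}.$$
For a small constant $\delta$ and large $M$, this exceeds $\sqrt{\ln M}$ whenever $\delta M/2\le j\le\delta M$. Summing over these $j$ proves (a). ∎

*Proof of (b).* The model sweeps parallel lines of random slope, in a scrambled order. The construction combines Owen's scrambling [18] with a discrete form of the classical half-derivative smoothing of the Radon transform.

First let $s$ be a power of two, and index the stations by $\{0,\dots,s-1\}\times\mathbb Z_s$. Draw $\alpha,\alpha_0$ independently and uniformly from $[0,1)$, and put $b(x)=\lfloor\alpha x+\alpha_0\rfloor$. The lines
$$\Gamma_y=\{(x,\,y+b(x)):0\le x<s\},\qquad y\in\mathbb Z_s,$$
partition the grid. Each line is traversed from left to right. It wraps around at most once, so it costs at most $3s$, and moving to the next line costs at most $2s$. The total length is at most $5M$.

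The labels $y$ are ordered recursively. To order a dyadic block, order its two halves independently. Then list their first elements, their second elements, and so on, arranging each pair by a fresh fair coin. Finally, add one independent uniform shift $y_0\in\mathbb Z_s$ to all labels.

It suffices to check balance for scalar $g$. Write $\mathrm e(t)=\exp(2\pi\mathrm it)$ and $\hat f(k)=\sum_yf(y)\mathrm e(-ky/s)$, with $-s/2<k\le s/2$. We need two estimates for $k\ne0$.

*The labels.* Before the shift, positions $i2^a+1,\dots,(i+1)2^a$ hold the $(i+1)$-th elements of the $2^a$ dyadic blocks of length $s/2^a$. These elements are independent, and each is uniform in its block. The $k$-th Fourier coefficient of such a run has mean zero and variance at most $2^a\min\{1,(\pi k/2^a)^2\}$.

A prefix $Y$ of any given size is a disjoint union of such runs with distinct $a$. Minkowski's inequality and two geometric series give
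$$\mathbb E|\hat{\mathbf 1}_Y(k)|^2\le\Big(\sum_{a\ge0}\min\{2^{a/2},\,\pi|k|2^{-a/2}\}\Big)^2\le150|k|. \tag{15}$$

*The lines.* Let $G(y)=\sum_{m\in\Gamma_y}g_m$, let $g_x=g(x,\cdot)$, and put $\beta=k/s$. Then $\hat G(k)=\sum_x\hat g_x(k)\,\mathrm e(\beta b(x))$. The function $\mathrm e(\beta(\lfloor t\rfloor-t))$ has period one and modulus one, so its Fourier coefficients satisfy $\sum_l|w_l|^2=1$. Parseval's identity in $\alpha_0$ gives
$$\mathbb E|\hat G(k)|^2=\sum_{l\in\mathbb Z}|w_l|^2\int_0^1\Big|\sum_x\hat g_x(k)\,\mathrm e\big((\beta+l)\alpha x\big)\Big|^2d\alpha .$$
With $\nu=|\beta+l|$, the integral is at most $(\lceil\nu\rceil/\nu)\sum_x|\hat g_x(k)|^2$. Since $\nu\ge|\beta|$ and $|\beta|\le1/2$, we have $\lceil\nu\rceil/\nu\le1/|\beta|$. Therefore
$$\mathbb E|\hat G(k)|^2\le\frac s{|k|}\sum_x|\hat g_x(k)|^2. \tag{16}$$

The factors $|k|$ in (15) and (16) cancel. Using independence, $\hat G(0)=0$, and Parseval's identity in $y_0$,
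$$\mathbb E\Big|\sum_{y\in Y}G(y+y_0)\Big|^2=\frac1{s^2}\sum_{k\ne0}\mathbb E|\hat{\mathbf 1}_Y(k)|^2\;\mathbb E|\hat G(k)|^2\le150\|g\|^2 .$$
A prefix of stations consists of complete lines and part of one further line $\Gamma$. The squared sum over that part is at most $s\sum_{m\in\Gamma}g_m^2$. This has mean $\|g\|^2$, because the label of $\Gamma$ is uniform. So the order is $302$-balanced.

For general $s$, run the construction on the next larger dyadic grid and skip the extra stations. By the triangle inequality, the length is at most $20M$. Extend $g$ by zero. The prefix sums of the restricted order then form a subsequence of the original ones, so $\kappa$ grows by a factor of at most $4$. Theorems 2 and 3 give the optimal cost. ∎

### C. Communication Savings

Take unit costs and $M\ge3$, and let $\bar d$ be the mean distance between distinct stations. The same theorems determine the worst-case costs of the two standard routes.

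*Fixed tour (EdgeFLowSeq in [2]).* A depth-first order has length at most $2M$ and is $M$-balanced, so it costs $O(M^{3/2}Q)$. Conversely, apply Theorem 3 to the cycle formed by any fixed order. Summing the constraints of (3) over the $M$ arcs of size $\lfloor M/2\rfloor$ gives $\Lambda\ge\frac M2\sqrt{\lfloor M/2\rfloor}$ for that cycle. Thus $\Omega(M^{3/2}Q)$ migrations are necessary, whatever the physical network.

*Random reshuffling.* By Theorem 2 and Remark 1, it needs $\Theta(MQ)$ rounds, each of expected cost $\Theta(\bar d)$. The lower bound $\Omega(M\bar dQ)$ also applies to independent uniform selection (EdgeFLowRand in [2]).

**Table I. Cost of achieving (2), in units of $Q$. All entries are tight up to constants.**

| Network | Fixed tour | Random reshuffling | Optimal route |
|---|---|---|---|
| Star | $M^{3/2}$ | $M$ | $M$ |
| Path | $M^{3/2}$ | $M^2$ | $M^{3/2}$ |
| Hub with chains of depth $D$ | $M^{3/2}$ | $MD$ | $M\sqrt D$ |
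| Complete binary tree | $M^{3/2}$ | $M\log M$ | $M$ |
| Planar grid | $M^{3/2}$ | $M^{3/2}$ | $M$ |
| Cubic grid | $M^{3/2}$ | $M^{4/3}$ | $M$ |
| Hypercube | $M^{3/2}$ | $M\log M$ | $M$ |

The last column is attained by Theorem 4(b) on the planar grid and by Algorithm 1 elsewhere. Depth alone does not determine the cost. A planar grid and a hub with chains of depth $\sqrt M$ have the same order of diameter and mean distance, yet they cost $MQ$ and $M^{5/4}Q$. The grid is as cheap, up to a constant, as a network in which every pair of stations has a direct link.

## V. Conclusion

A migrating model can obtain the benefit of shuffling while travelling much less than a random permutation requires. Optimal transport from visited to unvisited stations gives the shortest min-wise independent order. At high accuracy, its cost is within $O(\sqrt{\log M})$ of the best route on every network, and the cut program (3) measures the effect of the topology. On trees, planar and cubic grids, and hypercubes, the optimal cost is determined up to a constant.

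It remains open whether every network admits a route of cost $O(\Lambda Q)$, and what the optimal cost is outside regime (4). The lower bound is a worst-case statement about the EdgeFLow update (1). It does not cover methods that carry momentum or store gradients, and the latter can improve the dependence on $\epsilon$ [10].
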